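# THE TOTAL LEAST SQUARES PROBLEM IN $AX\approx B$. SINGULAR VALUES OF THE CORRECTIONS AND OF THE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hnětynková, Plešinger, Sima, Strakoš, and Van Huffel classified total least squares (TLS) problems $AX\approx B$ with $d$ right-hand sides according to whether a correction of minimal Frobenius norm exists. We extend this classification from one norm of the correction to all its singular values, and we make it quantitative. A correction whose singular values obey prescribed upper bounds exists if and only if the bounds dominate the $d$ smallest singular values of $[B|A]$ and the indices at which equality holds are independent in a matroid given by the right singular vectors. We also determine how large each singular value of $[-I_d|X^T]$ must then be, up to a factor that depends on the data but not on the bounds. A single $X$ attains all these estimates.

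The theorem decides solvability for every continuous monotone function of the singular values. For unsolvable problems it gives the exact order at which the infimum in a Schatten norm of finite index is approached by bounded $X$. It also implies that every core problem is solvable in the 2-norm, and that no other unitarily invariant norm has this property, except those proportional to the 2-norm on matrices of rank at most $d$. For the Frobenius TLS problem we give closed formulas for the minimum norm solutions, and a two-sided bound on the cost of restricting $\|X\|$ that holds in all four classes.

**Key words.** total least squares (TLS), multiple right-hand sides, singular values, unitarily invariant norms, core problem, matroid.

**AMS subject classifications.** 15A18, 15A24, 15A60, 65F20, 05B35.

## 1. Introduction

We study the linear approximation problem

$$AX\approx B,\qquad A\in\mathbb R^{m\times n},\quad X\in\mathbb R^{n\times d},\quad B\in\mathbb R^{m\times d},\quad A^TB\neq0. \tag{1.1}$$

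A matrix $[G|E]$ is called a *correction for* $X$ if $(A+E)X=B+G$. The *total least squares (TLS)* problem is

$$\min_{X,E,G}\|[G|E]\|_F\qquad\text{subject to}\qquad (A+E)X=B+G, \tag{1.2}$$

and any $X$ attaining the minimum is a *TLS solution*.

Golub and Van Loan [3] showed that the minimum need not be attained, even for $d=1$. Multiple right-hand sides were studied in [14, 16]. Hnětynková, Plešinger, Sima, Strakoš, and Van Huffel [5] divided all problems into four sets $\mathscr F_1,\mathscr F_2,\mathscr F_3,\mathscr S$. They proved that a TLS solution exists exactly in $\mathscr F_1\cup\mathscr F_2$, and that the classical TLS algorithm finds one exactly in $\mathscr F_1$. In $\mathscr F_2$ they obtained minimum norm solutions by compactness, without a formula.

The solution set of (1.2) was studied by Yan and Huang [17]. Li, Liu, and Wang [8] replaced the Frobenius norm by any unitarily invariant norm and gave a necessary and sufficient condition for the infimum to be attained; see also Wang [15]. The *core problem* of Paige and Strakoš [10] is always solvable for $d=1$. Its extension to $d>1$ [6] may be unsolvable [4, 7], and this has motivated further work on its decomposition [18].

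These solvability results concern the attainment of the infimum of one norm. We ask two more general questions. *Which upper bounds on the individual singular values of a correction can be met? How large must $X$ be in order to meet them?* Theorem 3.5 answers the first question exactly. It answers the second up to a factor independent of the bounds, for all singular values of $X$ at once. Its first part contains the existence theorem of [5] as the case in which all bounds are as small as possible.

To our knowledge, Theorem 3.5, its consequences in Theorems 4.3 and 4.4, and the two-sided bound in Theorem 5.2 are new. We have not been able to compare our statements line by line with [8, 15, 17]. We therefore claim no novelty for the criterion for norms (Corollary 4.2), nor for the affine description of the solution set and its element of least Frobenius norm (Theorem 5.1). They are derived here because the other results use them. The 2-norm formula in Theorem 5.1 is an application of the completion theorem of [11, 2].

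Section 2 fixes the notation and recalls three classical theorems. Section 3 proves the main result. Section 4 applies it to other measures of the correction, to core problems, and to unsolvable problems. Section 5 treats minimum norm solutions of (1.2), and Section 6 concludes the paper.

## 2. Preliminaries

We write $\sigma_j(\cdot)$ for the $j$th largest singular value, $\|\cdot\|$ for the 2-norm, $\mathcal R(\cdot)$ for the range, and $\dagger$ for the Moore–Penrose pseudoinverse. We put $\sigma_j(X)=0$ for $j>n$. Inequalities between vectors are componentwise, a vector is *ordered* if its entries are nonincreasing, and $\mathbf 1_J$ is the indicator vector of a set $J$.

After adding zero rows we may assume $m\ge n+d$. Fix an SVD

$$M\equiv[B|A]=U\Sigma V^T,\qquad V=[v_1,\dots,v_{n+d}],\qquad \sigma_1\ge\dots\ge\sigma_{n+d}\ge0,$$

and put

$$H\equiv M^TM,\qquad \tau_i\equiv\sigma_{n+i}\ \ (i=1,\dots,d),\qquad \Pi\equiv[I_d|0],\qquad t_j\equiv\Pi v_j\in\mathbb R^d .$$

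As in [5], the integers $q\ge0$, $e\ge1$, and $p=n-q$ are defined by the requirement that $\sigma_j=\sigma_{n+1}$ exactly for $p<j\le n+e$. Further,

$$V_{12}^{(q)}=[t_{p+1},\dots,t_{n+d}]=\big[\,W^{(q,e)}\,\big|\,V_{12}^{(-e)}\,\big],$$

where $W^{(q,e)}$ has $q+e$ columns and $V_{12}^{(-e)}$ has $d-e$ columns. The set $\mathscr F_1\cup\mathscr F_2$ consists of the problems with

$$\operatorname{rank}V_{12}^{(q)}=d\qquad\text{and}\qquad\operatorname{rank}V_{12}^{(-e)}=d-e. \tag{2.1}$$

Two positive constants of the data will appear:

- $g$ is the smallest positive difference $\sigma_j^2-\sigma_l^2$. It exists because $A^TB\ne0$.
- $\nu\le1$ is the least of the smallest singular values of all matrices formed by linearly independent columns of $[t_1,\dots,t_{n+d}]$.

Given $X$, let $\mathcal L(X)$ be the range of $[-I_d|X^T]^T$. Let $Z\in\mathbb R^{(n+d)\times d}$ be an orthonormal basis of $\mathcal L(X)$, and define $s_i(X)\equiv\sigma_i(MZ)$ for $i=1,\dots,d$.

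**LEMMA 2.1.** (i) *The matrix $-MZZ^T$ is a correction for $X$, with singular values $s_1(X),\dots,s_d(X),0,\dots,0$. Every correction for $X$ satisfies $\sigma_i([G|E])\ge s_i(X)\ge\tau_i$ for $i=1,\dots,d$.*

(ii) *A matrix $Z\in\mathbb R^{(n+d)\times d}$ with orthonormal columns spans some $\mathcal L(X)$ if and only if $\Gamma\equiv\Pi Z$ is nonsingular. In that case*

$$1+\sigma_j^2(X)=\sigma_j^2(\Gamma^{-1}),\qquad j=1,\dots,d. \tag{2.2}$$

*Proof.* The matrix $[G|E]$ is a correction for $X$ if and only if $[G|E]Z=-MZ$. This and the interlacing theorem give (i). In (ii) we have $[-I_d|X^T]^T=-Z\Gamma^{-1}$, so $I_d+X^TX=\Gamma^{-T}\Gamma^{-1}$. □

We use the following classical results.

**THEOREM 2.2** (Wielandt; see [1, Theorem III.3.5]). *Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of a quadratic form $\psi$ on a $d$-dimensional Euclidean space, and let $C\subseteq\{1,\dots,d\}$. For any nested subspaces $\mathcal M_i$ with $\dim\mathcal M_i=i$, $i\in C$, there are orthonormal vectors $x_i\in\mathcal M_i$ with $\sum_{i\in C}\psi(x_i)\le\sum_{i\in C}\lambda_i$.*

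**THEOREM 2.3** (Rado [13], in the defect form; see [9, Section 11.2]). *Let $F_1,\dots,F_d$ be finite families of vectors. Call $I\subseteq\{1,\dots,d\}$ independent if one can choose a vector from each $F_i$, $i\in I$, so that the $|I|$ chosen vectors are linearly independent. These sets are the independent sets of a matroid. All maximal independent subsets of a set $S$ have cardinality*

$$r(S)=|S|-\max_{C\subseteq S}\Big(|C|-\dim\operatorname{span}\bigcup_{i\in C}F_i\Big).$$

**THEOREM 2.4** (Parrott [11]; Davis, Kahan, and Weinberger [2]). *Let $K_{11},K_{12},K_{21}$ be three blocks of a 2-by-2 block matrix. Let $\mu$ be the larger of the 2-norms of the first block row and the first block column. The least 2-norm over all choices of $K_{22}$ is $\mu$, and it is attained for*

$$K_{22}=-K_{21}(\mu^2I-K_{11}^TK_{11})^\dagger K_{11}^TK_{12}.$$

## 3. Corrections with bounded singular values

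By Lemma 2.1, the $i$th singular value of a correction is at least $\tau_i$. We first introduce the sets of indices for which these lower bounds will turn out to be attainable together.

### 3.1. Independent sets of indices

**DEFINITION 3.1.** *For $i=1,\dots,d$ let $F_i$ be the family of all $t_j$ with $\sigma_j=\tau_i$. The defect of $C\subseteq\{1,\dots,d\}$ is*

$$\operatorname{def}(C)\equiv|C|-\dim\operatorname{span}\bigcup_{i\in C}F_i .$$

*Independent sets are those of Theorem 2.3 for these families. The defect of the problem is $f\equiv\max_C\operatorname{def}(C)\ge0$.*

By Theorem 2.3, $I$ is independent if and only if $\operatorname{def}(C)\le0$ for all $C\subseteq I$. Every maximal independent set has $d-f$ elements. The span of $F_i$ is the image under $\Pi$ of a right singular subspace, so none of these notions depends on the choice of the SVD.

For initial segments of indices, two ranks suffice.

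**LEMMA 3.2.** *Let $e\le k\le d$, with $k=d$ or $\tau_k>\tau_{k+1}$. Then*

$$\max_{C\subseteq\{1,\dots,k\}}\operatorname{def}(C)=\max\big\{k-\operatorname{rank}[t_{p+1},\dots,t_{n+k}],\ \ k-e-\operatorname{rank}[t_{n+e+1},\dots,t_{n+k}]\big\}.$$

*Proof.* The two numbers on the right are the defects of $\{1,\dots,k\}$ and $\{e+1,\dots,k\}$. Given $C$, let $S$ be the first of these sets if $C$ meets $\{1,\dots,e\}$, and the second otherwise. Passing from $C$ to $S$ adds to the spanning family only vectors $t_{n+i}$ with $i\in S\setminus C$. Hence $\operatorname{def}(S)\ge\operatorname{def}(C)$. □

In particular,

$$f=\max\big\{d-\operatorname{rank}V_{12}^{(q)},\ \ d-e-\operatorname{rank}V_{12}^{(-e)}\big\},$$

so $f=0$ exactly for the problems in $\mathscr F_1\cup\mathscr F_2$.

### 3.2. A lower bound valid for every $X$

A set of positive defect forces either the correction or $X$ to be large.

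**LEMMA 3.3.** *If $\operatorname{def}(C)\ge j\ge1$, then every $X\in\mathbb R^{n\times d}$ satisfies*

$$\sum_{i\in C}\big(s_i^2(X)-\tau_i^2\big)\ \ge\ \frac{g}{1+\sigma_j^2(X)}. \tag{3.1}$$

*Proof.* Denote the left-hand side by $\eta$, and put $\mathcal L=\mathcal L(X)$. The subspaces $\mathcal L\cap\operatorname{span}\{v_1,\dots,v_{n+i}\}$ increase with $i$ and have dimension at least $i$. They therefore contain nested subspaces $\mathcal M_i$ of dimension $i$. The form $x^THx$ on $\mathcal L$ has eigenvalues $s_i^2(X)$. By Theorem 2.2 there are orthonormal vectors $x_i\in\mathcal M_i$, $i\in C$, with

$$\sum_{i\in C}x_i^THx_i\le\sum_{i\in C}s_i^2(X).$$

Write $x_i=y_i+w_i$, where $y_i$ lies in the right singular subspace of $\tau_i$ and $w_i$ is a combination of the $v_l$ with $\sigma_l>\tau_i$. Then $x_i^THx_i\ge\tau_i^2+g\|w_i\|^2$, and hence

$$\sum_{i\in C}\|w_i\|^2\le\eta/g.$$

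The vectors $\Pi y_i$ lie in a space of dimension $|C|-\operatorname{def}(C)\le|C|-j$. Thus the coefficient vectors $c=(c_i)_{i\in C}$ with $\sum c_i\Pi y_i=0$ form a space of dimension at least $j$. For such $c$, the vector $x=\sum c_ix_i\in\mathcal L$ satisfies $\|x\|=\|c\|$ and

$$\|\Pi x\|=\Big\|\sum_{i\in C}c_i\Pi w_i\Big\|\le(\eta/g)^{1/2}\|x\| .$$

By the Courant–Fischer theorem, the $j$th smallest singular value of $\Gamma$ is at most $(\eta/g)^{1/2}$. By (2.2), this singular value equals $(1+\sigma_j^2(X))^{-1/2}$. □

### 3.3. Construction of a matrix $X$

We keep the singular vectors belonging to a maximal independent set and rotate the others. Rotations by a common small angle were used in [5, Section 4.3]. Here every vector has its own angle, and it is rotated towards a vector of the form $[y^T|0]^T$. This gives control of each singular value separately.

**LEMMA 3.4.** *Let $I$ be a maximal independent set. Let $\omega_i=0$ for $i\in I$ and $0<\omega_i\le1$ for $i\notin I$. Denote the positive $\omega_i$ by $\omega_{(1)}\le\dots\le\omega_{(f)}$, and put $\omega_{(j)}=1$ for $j>f$. Then there are a matrix $X$ and an orthonormal basis $Z=[z_1,\dots,z_d]$ of $\mathcal L(X)$ such that $Hz_i=\tau_i^2z_i$ for $i\in I$, and*

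$$Z^THZ\preceq\operatorname{diag}\big(\tau_i^2+\|B\|^2\omega_i^2\big), \tag{3.2}$$

$$1+\sigma_j^2(X)\le\frac{3}{\nu^2\omega_{(j)}^2},\qquad j=1,\dots,d. \tag{3.3}$$

*Proof.* Choose indices $\ell(i)$, $i\in I$, such that $\sigma_{\ell(i)}=\tau_i$ and $T\equiv[t_{\ell(i)}]_{i\in I}$ has full column rank. Extend $\ell$ to an injective map on $\{1,\dots,d\}$ with $\sigma_{\ell(i)}=\tau_i$. This is possible because each value occurs among the $\sigma_j$ at least as often as among the $\tau_i$. Since $I$ is maximal, all $t_{\ell(i)}$ lie in $\mathcal R(T)$.

Let $Y=[y_i]_{i\notin I}$ be an orthonormal basis of $\mathcal R(T)^\perp\subseteq\mathbb R^d$. The orthonormal vectors $u_i=\Pi^Ty_i$ are orthogonal to $v_{\ell(1)},\dots,v_{\ell(d)}$. Hence the vectors

$$z_i=v_{\ell(i)}\quad(i\in I),\qquad z_i=(1-\omega_i^2)^{1/2}v_{\ell(i)}+\omega_iu_i\quad(i\notin I)$$

are orthonormal.

Put $\Omega=\operatorname{diag}(\omega_i)_{i\notin I}$. The cross terms $u_i^THv_{\ell(l)}=\tau_l^2u_i^Tv_{\ell(l)}$ vanish. Therefore $Z^THZ$ is the sum of $\operatorname{diag}((1-\omega_i^2)\tau_i^2)$ and a matrix whose only nonzero block, in the rows and columns outside $I$, is

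$$\Omega Y^TB^TBY\Omega\preceq\|B\|^2\Omega^2 .$$

This proves (3.2).

Let $T'=[(1-\omega_i^2)^{1/2}t_{\ell(i)}]_{i\notin I}$. Then $\|T'\|\le1$ and $\mathcal R(T')\subseteq\mathcal R(T)$. Up to a permutation of columns,

$$\Gamma=[\,T\,|\,T'+Y\Omega\,]=DK,\qquad D\equiv I_d-YY^T+Y\Omega Y^T,\qquad K\equiv[\,T\,|\,T'+Y\,].$$

The symmetric matrix $D$ has eigenvalues $\omega_{(1)},\dots,\omega_{(d)}$.

To bound $K^{-1}$, let $h=Ta+(T'+Y)b$. Split $h=h_1+h_2$ along $\mathcal R(T)$ and $\mathcal R(Y)$. Then $\|b\|=\|h_2\|$ and $\nu\|a\|\le\|h_1\|+\|h_2\|$, which gives

$$\|a\|^2+\|b\|^2\le\nu^{-2}\big(2\|h_1\|^2+3\|h_2\|^2\big)\le3\nu^{-2}\|h\|^2 .$$

Thus $K$ is nonsingular, and $\sigma_j(\Gamma^{-1})\le\|K^{-1}\|\,\sigma_j(D^{-1})\le\sqrt3/(\nu\omega_{(j)})$. Lemma 2.1(ii) gives $X$ and (3.3). □

### 3.4. The main theorem

Let $\beta\in\mathbb R^d$ be ordered. We call $X$ *$\beta$-admissible* if it has a correction with $\sigma_i([G|E])\le\beta_i$ for $i=1,\dots,d$. By Lemma 2.1 this means $s(X)\le\beta$, which requires $\beta\ge\tau$. For $\beta\ge\tau$ define

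$$\delta_j(\beta)\equiv\min\Big\{\sum_{i\in C}(\beta_i^2-\tau_i^2):\ \operatorname{def}(C)\ge j\Big\},\qquad j=1,\dots,d,$$

with $\delta_j(\beta)=\infty$ for $j>f$.

**THEOREM 3.5.** *Consider any problem (1.1) and any ordered vector $\beta\ge\tau$.*

(i) *A $\beta$-admissible matrix exists if and only if the set $\{i:\beta_i=\tau_i\}$ is independent, or equivalently, $\delta_1(\beta)>0$.*

(ii) *Every $\beta$-admissible $X$ satisfies*

$$1+\sigma_j^2(X)\ \ge\ \max\Big\{1,\ \frac{g}{\delta_j(\beta)}\Big\},\qquad j=1,\dots,d.$$

(iii) *If $\delta_1(\beta)>0$, there is a $\beta$-admissible $X$ satisfying simultaneously*

$$1+\sigma_j^2(X)\ \le\ \frac{3}{\nu^2}\max\Big\{1,\ \frac{d\,\|B\|^2}{\delta_j(\beta)}\Big\},\qquad j=1,\dots,d.$$

*Proof.* We have $\delta_1(\beta)=0$ exactly when $\{i:\beta_i=\tau_i\}$ contains a set of positive defect. This is the equivalence stated in (i). Lemma 3.3 gives (ii), and it shows that $\delta_1(\beta)>0$ is necessary for admissibility. It remains to prove (iii).

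Put $\varepsilon_i=\beta_i^2-\tau_i^2$. Go through the indices in an order of nondecreasing $\varepsilon_i$. Accept an index if it forms an independent set together with those already accepted, and reject it otherwise. The accepted indices form a maximal independent set $I$. Let $i_1,\dots,i_f$ be the rejected indices, in the order of rejection.

Let $S$ be the set of indices examined up to and including $i_j$. Then $I\cap S$ is a maximal independent subset of $S$, so $|S|-r(S)=j$. By Theorem 2.3, $S$ contains a set $C$ of defect $j$. Every $i\in C$ has $\varepsilon_i\le\varepsilon_{i_j}$, and hence

$$0<\delta_1(\beta)\le\delta_j(\beta)\le d\,\varepsilon_{i_j},\qquad j=1,\dots,f. \tag{3.4}$$

Apply Lemma 3.4 with $\omega_i^2=\min\{1,\varepsilon_i/\|B\|^2\}$ for $i\notin I$. By (3.2), $Z^THZ\preceq\operatorname{diag}(\beta_i^2)$. Since $\beta$ is ordered, the monotonicity of eigenvalues gives $s(X)\le\beta$. Finally, $\omega_{(j)}=\omega_{i_j}$ for $j\le f$, so (3.3) and (3.4) give the asserted bounds. □

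For $\beta=\tau$, part (i) is the existence theorem of [5]. The bounds in (ii) and (iii) differ by a factor of at most $3\nu^{-2}\max\{1,d\|B\|^2/g\}$, whatever $\beta$ and $j$ are.

The theorem also gives the defect $f$ two meanings. First, at most $d-f$ singular values of a correction can equal their bounds $\tau_i$, and this number is attained. To see the latter, take a maximal independent set and apply Lemma 3.4. In each group of equal $\tau_i$, the monotonicity of eigenvalues yields at least as many equalities as the set has members in that group, provided the $\omega_i$ are small. Second, along any sequence with $s(X)\to\tau$, at least $f$ singular values of $X$ tend to infinity. By (iii), there is such a sequence along which all the others stay bounded.

## 4. Classification for other measures of the correction

### 4.1. Monotone functions of the singular values

Replace the Frobenius norm in (1.2) by a continuous function of the singular values of $[G|E]$ that does not decrease when they increase. Let $\varphi(s)$, $s\in\mathbb R^d$, be its value at $(s_1,\dots,s_d,0,\dots,0)$. By Lemma 2.1, the problem is to minimize $\varphi(s(X))$. We call a minimizer a *$\varphi$-solution*.

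**COROLLARY 4.1.** *The infimum of $\varphi(s(X))$ is $\varphi(\tau)$. A $\varphi$-solution exists if and only if there is an ordered $\beta\ge\tau$ with $\varphi(\beta)=\varphi(\tau)$ for which $\{i:\beta_i=\tau_i\}$ is independent.*

*Proof.* By Theorem 3.5(i), every ordered $\beta$ with all $\beta_i>\tau_i$ has an admissible matrix. This gives the infimum. If $X$ is a $\varphi$-solution, take $\beta=s(X)$. Conversely, for $\beta$ as stated, a $\beta$-admissible matrix exists and is a $\varphi$-solution. □

No convexity is needed. For example, every strictly increasing $\varphi$, including the Schatten quasi-norms, has a solution exactly in $\mathscr F_1\cup\mathscr F_2$. The single singular value $\sigma_k([G|E])$, $k\le d$, has a minimum exactly when $\dim\operatorname{span}F_k$ is at least the number of indices $i\ge k$ with $\tau_i=\tau_k$.

### 4.2. Unitarily invariant norms

Now let $\varphi$ come from a unitarily invariant norm. Then $\varphi$ is a norm on $\mathbb R^d$ that is invariant under permutations and changes of signs. Put

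$$J\equiv\{i:\ \varphi(\tau+h\mathbf 1_{\{i\}})=\varphi(\tau)\text{ for some }h>0\}.$$

Suppose $i\in J$ and $\tau_l\le\tau_i$. The vector $\tau+h\mathbf 1_{\{l\}}$ is a convex combination of $\tau+h\mathbf 1_{\{i\}}$ and the same vector with entries $i$ and $l$ exchanged. Hence $l\in J$.

Convexity and monotonicity also give

$$\varphi(\tau+h\mathbf 1_J)=\varphi(\tau)\qquad\text{for all small }h>0. \tag{4.1}$$

Adding $h>0$ to all entries increases $\varphi$ strictly, so $J\ne\{1,\dots,d\}$. Consequently $J=\{k+1,\dots,d\}$ for an integer $k=k(\varphi,\tau)\ge e$, and either $k=d$ or $\tau_k>\tau_{k+1}$. For the Frobenius norm $k=d$, and for the 2-norm $k=e$.

**COROLLARY 4.2** (cf. [8, 15]). *For a unitarily invariant norm, a $\varphi$-solution exists if and only if, with $k=k(\varphi,\tau)$,*

$$\operatorname{rank}[t_{p+1},\dots,t_{n+k}]\ge k\qquad\text{and}\qquad\operatorname{rank}[t_{n+e+1},\dots,t_{n+k}]=k-e .$$

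*For the 2-norm the condition is $\operatorname{rank}W^{(q,e)}\ge e$.*

*Proof.* If $\beta\ge\tau$ and $\varphi(\beta)=\varphi(\tau)$, then monotonicity and the definition of $J$ give $\beta_i=\tau_i$ for $i\le k$. On the other hand, $\beta=\tau+h\mathbf 1_J$ is ordered for small $h>0$ and satisfies (4.1). By Corollary 4.1, a solution exists if and only if $\{1,\dots,k\}$ is independent. Now apply Lemma 3.2. □

### 4.3. Core problems

We use the following characterization of core problems [6, 7], applied before any zero rows are added. The problem (1.1) is a *core problem* if $A$ and $B$ have full column rank and $B^Tu\ne0$ for every eigenvector $u$ of $AA^T$.

For $d>1$, a core problem may have no solution in the Frobenius norm [4]. The next theorem identifies the norms for which the solvability theorem of Paige and Strakoš remains true.

**THEOREM 4.3.** *Fix $n,d\ge1$, and let $\varphi$ come from a unitarily invariant norm. Every core problem with these $n$ and $d$ has a $\varphi$-solution if and only if $\varphi(s)$ is a constant multiple of $\max_i|s_i|$. In particular, every core problem has a solution in the 2-norm.*

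*Proof.* We first recall that in a core problem $\Pi$ is injective on every right singular subspace; cf. [4]. Indeed, suppose $[0|w^T]^T$ is an eigenvector of $H$. Then $u=Aw\ne0$ is an eigenvector of $AA^T$ with $B^Tu=0$, which is excluded. Hence $\operatorname{rank}W^{(q,e)}=q+e\ge e$, and Corollary 4.2 gives a solution in the 2-norm.

Now suppose $\varphi$ is not a multiple of the maximum norm. Then $d\ge2$, and by continuity there are $\tau_1>\dots>\tau_d>0$ with $\varphi(\tau)>\varphi(\tau_1,0,\dots,0)$. We claim that $k(\varphi,\tau)\ge2$. Otherwise, by (4.1), the convex nondecreasing function

$$h\mapsto\varphi(\tau_1,h\tau_2,\dots,h\tau_d),\qquad h\ge0,$$

would be constant on an interval to the right of $h=1$. It would then be constant on $[0,1]$, a contradiction.

Let $b_1,\dots,b_d$ be the standard basis of $\mathbb R^d$, and set

$$t_1=\dots=t_n=b_2/\sqrt n,\qquad t_{n+1}=t_{n+2}=b_1/\sqrt2,\qquad t_{n+i}=b_i\quad(3\le i\le d).$$

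The matrix $[t_1,\dots,t_{n+d}]$ has orthonormal rows. Complete it to an orthogonal matrix $V$. Choose $\sigma_1>\dots>\sigma_n>\tau_1$, put $\sigma_{n+i}=\tau_i$, and define $[B|A]=\operatorname{diag}(\sigma_j)V^T$.

This matrix is nonsingular, so $A$ and $B$ have full column rank. Suppose $u$ is an eigenvector of $AA^T$ with $B^Tu=0$. Then $u$ is an eigenvector of $MM^T$, and $M^Tu\neq0$ is an eigenvector of $H$ with $\Pi M^Tu=0$. This is impossible, because the singular values are simple and all $t_j$ are nonzero. We have therefore constructed a core problem; in particular, $A^TB\ne0$.

Since $\operatorname{def}(\{1,2\})=1$ and $k\ge2$, the set $\{1,\dots,k\}$ is not independent. Hence there is no $\varphi$-solution. □

### 4.4. Problems without a TLS solution

For $0<a<\infty$, the price of the restriction $\|X\|\le R$ in the Schatten norm (or quasi-norm) of index $a$ is

$$\Delta_a(R)\equiv\min_{\|X\|\le R}\ \sum_{i=1}^d\big(s_i^a(X)-\tau_i^a\big).$$

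In $\mathscr F_3\cup\mathscr S$ it is positive for every $R$. We write $\asymp$, $\lesssim$, $\gtrsim$ for relations that hold for large $R$ up to positive factors independent of $R$.

**THEOREM 4.4.** *Let the problem belong to $\mathscr F_3\cup\mathscr S$. Put $O=\{i:\tau_i=0\}$ and $O'=\{i:\tau_i>0\}$. As $R\to\infty$,*

$$\Delta_a(R)\asymp\begin{cases}R^{-a}&\text{if }a<2\text{ and }O\text{ is not independent},\\ R^{-a}&\text{if }a>2\text{ and }O'\text{ is independent},\\ R^{-2}&\text{otherwise.}\end{cases}$$

*Proof.* For bounded $\varepsilon\ge0$, the quantity $(\tau_i^2+\varepsilon)^{a/2}-\tau_i^a$ is comparable to $\varepsilon$ if $i\in O'$. It equals $\varepsilon^{a/2}$ if $i\in O$.

Let $\|X\|\le R$. By Lemma 3.3, every set of positive defect contains an index $i$ with

$$s_i^2(X)-\tau_i^2\ge\frac{g}{d(1+R^2)}.$$

Such a set exists because $f\ge1$. We obtain three lower bounds:

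- $\Delta_a(R)\gtrsim R^{-\max\{a,2\}}$ always;
- $\Delta_a(R)\gtrsim R^{-a}$ if $O$ is not independent;
- $\Delta_a(R)\gtrsim R^{-2}$ if $O'$ is not independent.

For upper bounds, let $I$ be one of the sets $\emptyset$, $O$, $O'$, and assume that it is independent. Put $\beta_i^2=\tau_i^2$ for $i\in I$ and $\beta_i^2=\tau_i^2+\varepsilon$ otherwise, where

$$\varepsilon=\frac{3d\|B\|^2}{\nu^2R^2}.$$

For large $R$ the vector $\beta$ is ordered, and $\delta_1(\beta)\ge\varepsilon$. Theorem 3.5(iii) gives a $\beta$-admissible $X$ with $\|X\|\le R$. The three choices of $I$ yield, respectively,

$$\Delta_a(R)\lesssim R^{-\min\{a,2\}},\qquad \Delta_a(R)\lesssim R^{-2},\qquad \Delta_a(R)\lesssim R^{-a}.$$

In each case of the theorem, one of these matches one of the lower bounds. □

## 5. Minimum norm solutions in the Frobenius TLS problem

For the problem (1.2) and the 2-norm of $X$, the constant $\nu$ can be avoided. The relevant quantity is

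$$\gamma\equiv\min\big\{\sigma_d(V_{12}^{(q)}),\ \sigma_{d-e}(V_{12}^{(-e)})\big\}\in[0,1],$$

where the second term is omitted if $e=d$. By (2.1), $\gamma>0$ exactly in $\mathscr F_1\cup\mathscr F_2$.

Put $V_+=[v_1,\dots,v_p]$ and $V_-=[v_{n+e+1},\dots,v_{n+d}]$. Let $P_{\mathcal L}$ be the orthogonal projector onto $\mathcal L=\mathcal L(X)$. We have

$$\sum_is_i^2(X)=\sum_j\sigma_j^2\|P_{\mathcal L}v_j\|^2,\qquad \sum_j\|P_{\mathcal L}v_j\|^2=d .$$

Subtracting $\tau_1^2$ times the second identity from the first gives

$$\sum_{i=1}^d\big(s_i^2(X)-\tau_i^2\big)=\sum_{j\le p}(\sigma_j^2-\tau_1^2)\|P_{\mathcal L}v_j\|^2+\sum_{j>n+e}(\tau_1^2-\sigma_j^2)\|(I-P_{\mathcal L})v_j\|^2 . \tag{5.1}$$

### 5.1. Closed formulas and the classical TLS algorithm

Following [5], denote by $V_{11}^{(q)}$ and $V_{21}^{(q)}$ the first $d$ and the last $n$ rows of $V_+$. Denote by $V_{22}^{(q)}$ and $V_{22}^{(-e)}$ the blocks of $V$ below $V_{12}^{(q)}$ and $V_{12}^{(-e)}$. Define

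$$X^{(q)}=-V_{22}^{(q)}V_{12}^{(q)\dagger},\qquad X^{(-e)}=-V_{22}^{(-e)}V_{12}^{(-e)\dagger},$$

$$P=V_{21}^{(q)}V_{21}^{(q)\dagger},\qquad Q=V_{12}^{(-e)}V_{12}^{(-e)\dagger}.$$

Products with an empty inner dimension are zero. For $\gamma>0$, the matrix $X^{(q)}$ is the output of the classical TLS algorithm.

**THEOREM 5.1.** *Let $\gamma>0$. The TLS solutions form the affine space of dimension $qe$ consisting of the matrices*

$$X_F+(I_n-P)Y(I_d-Q),\quad Y\in\mathbb R^{n\times d},\qquad\text{where}\quad X_F\equiv X^{(q)}+(I_n-P)X^{(-e)} .$$

*The matrix $X_F$ is the unique TLS solution of minimal Frobenius norm. The minimal 2-norm of a TLS solution is $\mu=(\gamma^{-2}-1)^{1/2}$. With $N\equiv PX^{(-e)}$, it is attained by*

$$X_2=X_F-(I_n-P)X^{(-e)}\big(\mu^2I_d-N^TN\big)^\dagger N^TX^{(q)}(I_d-Q).$$

*Proof.* By (5.1), $X$ is a TLS solution if and only if $\mathcal R(V_-)\subseteq\mathcal L(X)\subseteq\mathcal R(V_+)^\perp$. These inclusions are the linear equations

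$$V_{21}^{(q)T}X=V_{11}^{(q)T},\qquad XV_{12}^{(-e)}=-V_{22}^{(-e)}. \tag{5.2}$$

They have a common solution by Theorem 3.5(i). We describe all common solutions in the standard way [12].

Since $V$ is orthogonal and $V_{12}^{(q)}$ has full row rank,

$$V_{21}^{(q)T}X^{(q)}=V_{11}^{(q)T}V_{12}^{(q)}V_{12}^{(q)\dagger}=V_{11}^{(q)T},\qquad X^{(q)}=V_{21}^{(q)}V_{11}^{(q)T}\big(V_{12}^{(q)}V_{12}^{(q)T}\big)^{-1}.$$

Thus $X^{(q)}$ solves the first equation, and $PX^{(q)}=X^{(q)}$. The first equation is therefore equivalent to $PX=X^{(q)}$. The second is equivalent to $XQ=X^{(-e)}$, because $V_{12}^{(-e)}$ has full column rank.

Partition $X$ by the orthogonal projectors $P$ and $Q$. Then (5.2) prescribes the first block row and the first block column, and it leaves $(I_n-P)X(I_d-Q)$ free. Setting this block to zero gives $X_F$ and uniquely minimizes the Frobenius norm.

By the first equation in (5.2), $V_{21}^{(q)}c=0$ implies $V_+c=0$. Hence $\operatorname{rank}P=p$. Since $\operatorname{rank}Q=d-e$, the free block has size $q$-by-$e$.

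Finally, the orthonormality of the columns of $V$ gives

$$X^{(q)T}X^{(q)}=\big(V_{12}^{(q)}V_{12}^{(q)T}\big)^{-1}-I_d,\qquad X^{(-e)T}X^{(-e)}=\big(V_{12}^{(-e)}V_{12}^{(-e)T}\big)^\dagger-Q .$$

The larger of $\|X^{(q)}\|$ and $\|X^{(-e)}\|$ is therefore $\mu$. Theorem 2.4 gives the minimal 2-norm and the formula for $X_2$. □

In $\mathscr F_2$ the classical algorithm thus needs only the additional term $(I_n-P)X^{(-e)}$. For the example [5, (4.8)], whose minimum norm solutions were found there graphically, the theorem gives

$$X_F=\frac1{\sqrt3}\begin{bmatrix}-1&2\\0&1\end{bmatrix},\quad\|X_F\|_F=\sqrt2,\qquad X_2=\frac1{\sqrt3}\begin{bmatrix}-2&1\\1&2\end{bmatrix},\quad\|X_2\|=\sqrt{5/3}.$$

### 5.2. A bound valid in all four classes

Put $\theta_0=\arcsin\gamma$. By Theorem 5.1, $\Delta_2(R)=0$ if $\gamma>0$ and $R\ge\cot\theta_0$. The next theorem covers all remaining cases, with constants that involve only $d$ and the singular values.

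**THEOREM 5.2.** *Consider any problem (1.1). Let $R=\cot\theta$ with $\theta_0<\theta\le\pi/2$. Then*

$$g\,\sin^2(\theta-\theta_0)\ \le\ \Delta_2(R)\ \le\ d\,\sigma_1^2\,\sin^2(\theta-\theta_0).$$

*In particular, every problem in $\mathscr F_3\cup\mathscr S$ satisfies*

$$\frac{g}{1+R^2}\le\Delta_2(R)\le\frac{d\sigma_1^2}{1+R^2}\qquad\text{for all }R\ge0 .$$

*Proof.* By (2.2), $\|X\|\le R$ if and only if $\sigma_d(\Gamma)\ge\sin\theta$. For the lower bound, let $X$ satisfy this condition and put $\mathcal L=\mathcal L(X)$. We use the triangle inequality for angles between lines.

Suppose first that $\gamma=\sigma_{d-e}(V_{12}^{(-e)})$. Then some unit vector $v\in\mathcal R(V_-)$ makes the angle $\theta_0$ with the null space of $\Pi$. Every nonzero vector of $\mathcal L$ makes an angle at least $\theta$ with this null space. Hence $\|(I-P_{\mathcal L})v\|\ge\sin(\theta-\theta_0)$.

Otherwise $\gamma=\sigma_d(V_{12}^{(q)})$. Choose a unit vector $y$ with $\|V_{12}^{(q)T}y\|=\gamma$. The unit vector $u=\Pi^Ty$ makes the angle $\theta_0$ with some unit vector $v\in\mathcal R(V_+)$. Since $\|P_{\mathcal L}u\|=\|\Gamma^Ty\|\ge\sin\theta$, the vector $u$ makes an angle at least $\theta$ with $\mathcal L^\perp$. Hence $\|P_{\mathcal L}v\|\ge\sin(\theta-\theta_0)$.

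The right-hand side of (5.1) is at least $g\big(\|P_{\mathcal L}V_+\|_F^2+\|(I-P_{\mathcal L})V_-\|_F^2\big)$. In both cases this gives the lower bound.

For the upper bound, let $\mathcal L_0=\mathcal L(X_2)$ if $\gamma>0$, and let $\mathcal L_0=\operatorname{span}\{v_{n+1},\dots,v_{n+d}\}$ if $\gamma=0$. In either case $\mathcal R(V_-)\subseteq\mathcal L_0\subseteq\mathcal R(V_+)^\perp$. Thus $\mathcal L_0$ is invariant under $H$, and the trace of $H$ on it is $\sum\tau_i^2$.

The SVD of the restriction of $\Pi$ to $\mathcal L_0$ provides an orthonormal basis

$$z_i=\begin{bmatrix}\sin\phi_i\;y_i\\ \cos\phi_i\;w_i\end{bmatrix},\qquad\theta_0\le\phi_i\le\pi/2,\qquad i=1,\dots,d .$$

Here the $y_i$ are orthonormal, and so are the $w_i$ with $\phi_i<\pi/2$. Whenever $\phi_i<\theta$, replace $z_i$ by

$$z_i'=\begin{bmatrix}\sin\theta\;y_i\\ \cos\theta\;w_i\end{bmatrix}=\cos(\theta-\phi_i)\,z_i+\sin(\theta-\phi_i)\,u_i,\qquad u_i\equiv\begin{bmatrix}\cos\phi_i\;y_i\\ -\sin\phi_i\;w_i\end{bmatrix}.$$

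The new system is orthonormal and satisfies $\sigma_d(\Gamma)\ge\sin\theta>0$. It therefore spans some $\mathcal L(X)$ with $\|X\|\le R$. Since $u_i\perp\mathcal L_0$, we have $u_i^THz_i=0$, and so

$$z_i'^THz_i'\le z_i^THz_i+\sigma_1^2\sin^2(\theta-\theta_0).$$

Summing over $i$ proves the upper bound. The last assertion is the case $\theta_0=0$. □

## 6. Conclusions

The existence theorem of [5] is the statement of Theorem 3.5(i) for the smallest bounds, $\beta=\tau$. In general, the singular values of a correction that can reach their lower bounds together are governed by a matroid on $\{1,\dots,d\}$. The defects of its subsets also determine how many singular values of $X$ must grow as the bounds are tightened, and how fast.

This yields a solvability criterion for all continuous monotone measures of the correction, the exact orders of approach to an unattained infimum in the Schatten norms of finite index, and the characterization of the 2-norm by the solvability of all core problems. For the Frobenius problem, the single number $\gamma$ decides solvability and gives the least 2-norm of a solution. It also controls the price of requiring a smaller norm.

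The estimates in Theorems 3.5 and 5.2 are sharp in order only. Their constants depend on the data, and we do not claim that they are optimal. All results assume exact arithmetic; we have not studied the numerical determination of the multiplicities and ranks involved.
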